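# Second-order sufficiency with finitely many constraints forces Hilbert space geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Cocola, and Tapia extended the Pennisi–McCormick sufficiency theorem to nonlinear programs with finitely many constraints on a normed space. Their hypothesis can hold only if the norm is equivalent to an inner product norm. We ask whether some other second-order test reaches further, and show that none does. If the data are twice continuously differentiable, the constraints are finite in number, and the first two derivatives at a point guarantee local optimality, then the space has an equivalent inner product norm. The main tool is a sharp estimate. Suppose that a compact family of possibly indefinite bilinear forms of norm at most $\kappa$ spans a space of dimension $r$, and that their maximum dominates the squared norm. Then the distance to an inner product space is at most $\kappa\sqrt r$, and equality occurs for every $r$. We deduce that at such a point one Fritz John multiplier has a Hessian that is coercive on a subspace of codimension at most the number of binding constraints. No constraint qualification or completeness is assumed.

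**Key words.** nonlinear programming, second-order sufficient conditions, quadratic growth, Banach–Mazur distance, two-norm discrepancy

**AMS subject classifications.** 90C30, 90C48, 46C15

## 1. Introduction.

Let $X$ be a real normed space, and let $x^*$ be a feasible point of the problem

$$
\begin{aligned}
&\text{minimize} && f(x)\\
&\text{subject to} && h_i(x)=0,\quad i=1,\dots,m,\\
&&& g_i(x)\ge 0,\quad i=1,\dots,p.
\end{aligned}\tag{1.1}
$$

Throughout, $f$, $h_i$, and $g_i$ are real valued and twice continuously Fréchet differentiable near $x^*$. Inequalities that do not bind at $x^*$ have no local effect, so we discard them and assume that every $g_i(x^*)=0$. We put $n=m+p$.

For $\theta=(\lambda_0,\lambda,\mu)\in\mathbb R^{n+1}$ define the Lagrangian

$$
\ell(x,\theta)=\lambda_0f(x)+\sum_{i=1}^m\lambda_ih_i(x)-\sum_{i=1}^p\mu_ig_i(x).
$$

Primes denote derivatives in $x$. The normalized Fritz John multipliers, together with zero, form the compact convex set

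$$
\Lambda=\{\theta\in\Delta:\ell'(x^*,\theta)=0\},\qquad
\Delta=\{\theta:\lambda_0\ge0,\ \mu\ge0,\ \|\theta\|_1\le1\}.
$$

Let $Z$ be the common null space of $f'(x^*)$, the $h_i'(x^*)$, and the $g_i'(x^*)$. It is closed and has codimension at most $n+1$.

Our starting point is the following extension of the Pennisi–McCormick theorem [6, Theorem 3.4].

**Theorem 1.1** (Byrd–Cocola–Tapia). *Let $\theta=(1,\lambda,\mu)$ satisfy $\mu\ge0$ and $\ell'(x^*,\theta)=0$. Suppose that, for some $\alpha>0$,*

$$\ell''(x^*,\theta)(z,z)\ge\alpha\|z\|^2$$

*whenever all $h_i'(x^*)z=0$ and all $g_i'(x^*)z\ge0$, with equality if $\mu_i>0$. Then $x^*$ is a strict local solution of* (1.1).

For a normed space $Y$, let $d(Y)$ be the least $D$ for which some inner product norm satisfies $\|y\|\le|y|\le D\|y\|$ on $Y$. We call $Y$ *Hilbertizable* if $d(Y)<\infty$. In that case the least value is attained, by Tychonoff's theorem. A space with a Hilbertizable subspace of finite codimension is itself Hilbertizable, since the closure of that subspace in the completion has a finite-dimensional complement.

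Under the hypothesis of Theorem 1.1, the form $\ell''(x^*,\theta)$ is an equivalent inner product on $Z$. The theorem therefore applies to no problem posed in, say, $L^q(0,1)$ with $q\ne2$. One might blame its use of a single multiplier, since weaker tests let the multiplier vary with the direction. *Is there any second-order sufficiency theory for* (1.1) *outside the Hilbertizable spaces?* The next definition covers all possible tests at once.

**Definition 1.2.** The point $x^*$ is *certified* if it is a local solution of every problem of the form (1.1) whose data have the same values, first derivatives, and second derivatives at $x^*$ as $f$, $h_i$, and $g_i$.

Any valid sufficient condition that involves only these quantities can hold only at certified points. We prove in Theorem 3.5 that certified points exist only in Hilbertizable spaces, with a sharp bound on $d(Z)$. Section 4 shows that the conclusion fails for infinitely many constraints. It also draws consequences for two-norm conditions, discretized problems, and Legendre forms.

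## 2. Past work on second-order conditions and the geometry of the space.

Maurer and Zowe [17] showed that the Pennisi–McCormick condition is not sufficient when infinitely many constraints are allowed. The point of [6] is that finiteness restores sufficiency. Conditions involving a maximum over multipliers were developed in Banach spaces by Levitin, Milyutin, and Osmolovskii [13] and by Ioffe [9]; see also [4]. For (1.1) they require, in particular, that

$$
\max_{\theta\in\Lambda}\ell''(x^*,\theta)(z,z)\ge\alpha\|z\|^2\qquad\text{for all }z\in Z.\tag{2.1}
$$

Wachsmuth [21, Corollary 4.3] derives such an inequality from quadratic growth and a constraint qualification, allowing an additional convex set constraint. His proof includes a separate argument for non-Hilbert spaces.

Several hypotheses used in optimization are known to force Hilbertizability. For one coercive form this is the familiar observation made above. Harder [8] proved it for reflexive spaces that carry a Legendre form. Borchard and Wachsmuth [5] proved it for Banach spaces that carry a strongly convex function with Lipschitz derivative, or a strongly monotone Lipschitz operator, using Kwapień's theorem [12]. Each of these results starts from one object with a positivity property.

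Condition (2.1) does not directly supply such an object. On $\mathbb R^2$ the maximum of $\pm(x_1^2-x_2^2)$ and $\pm2x_1x_2$ is coercive, although every nonzero form in their span is indefinite. Nor can one simply replace each form by a nonnegative one that dominates it, because on a general Banach space there may be none [11]. Summing the squares of the forms gives a separating polynomial of degree four (see [7]), but $L^4$ has such a polynomial too. We know of no earlier proof that (2.1) implies Hilbertizability, and of no earlier form of Theorem 3.3 below.

Some of our ingredients are known. The growth condition in Lemma 3.1 is that of [13], and is called essential local minimality of second order in [2]. The lemma itself is in the spirit of the classical theory of sufficient jets [3]. Lemma 3.2 is a standard duality argument. Proposition 3.4(a) is a version of Arutyunov's index condition, proved by his penalty method [1]. That condition gives coercivity in an inner product space because one can subtract a multiple of the squared norm from the Hessians, which is not possible for a general norm. The use of orthogonal families in Proposition 3.4(b) is modeled on convexity arguments for the joint essential numerical range [14].

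## 3. Certified solutions exist only in Hilbertizable spaces.

We first translate Definition 1.2 into a growth condition. Put

$$V(x)=\max\{f(x)-f(x^*),\ |h_1(x)|,\dots,|h_m(x)|,\ -g_1(x),\dots,-g_p(x)\}.$$

In the proofs we take $x^*=0$.

**Lemma 3.1.** *The point $x^*$ is certified if and only if there is $\alpha>0$ such that*

$$V(x)\ge\frac\alpha2\|x-x^*\|^2\qquad\text{for all $x$ near }x^*.\tag{3.1}$$

*Proof.* A change of data allowed by Definition 1.2 alters $V$ by $o(\|x\|^2)$. If (3.1) holds, the altered function is positive at all small $x\neq0$, so $0$ remains a strict local solution.

Suppose that (3.1) fails for every $\alpha$. Choose $x_k\ne0$ so that $t_k=\|x_k\|$ satisfies $t_{k+1}\le t_k/4$ and $V(x_k)<2^{-k}t_k^2$. We claim that for each summable sequence $(\beta_k)$ there is a $C^2$ function $\rho$ on $X$ with

$$\rho(0)=0,\qquad\rho'(0)=0,\qquad\rho''(0)=0,\qquad\rho(x_k)=\beta_kt_k^2\quad\text{for all }k.$$

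Take functionals $\varphi_k$ of norm one with $\varphi_k(x_k)=t_k$. Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $(1/2,3/2)$ with $\chi(1)=1$. For a summable sequence $(a_k)$ set

$$\rho(x)=\sum_k a_kt_k^2\,\chi\big(\varphi_k(x)/t_k\big).$$

This series and those of its first two derivatives converge uniformly, and each term vanishes near $0$. So $\rho$ is $C^2$ and vanishes at $0$ with its first two derivatives. At $x_j$ the terms with $k<j$ are zero, whence

$$\frac{\rho(x_j)}{t_j^2}=a_j+\sum_{k>j}a_k\frac{t_k^2}{t_j^2}\,\chi\big(\varphi_k(x_j)/t_k\big).$$

As an operator on $l^1$, the right side differs from the identity by at most $\sum_{i\ge1}16^{-i}<1$ in norm. It is therefore invertible, which proves the claim.

Add such functions to the data, using $\beta_k=-2^{-k}$ for $f$, $\beta_k=-h_i(x_k)/t_k^2$ for $h_i$, and $\beta_k=2^{-k}$ for $g_i$. In the new problem every $x_k$ is feasible and has a smaller objective value than $0$. Thus $0$ is not certified. ∎

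**Lemma 3.2.** *Condition* (3.1) *implies* (2.1), *with the same $\alpha$.*

*Proof.* We have $\max\{V(x),0\}=\max_{\theta\in\Delta}[\ell(x,\theta)-\ell(0,\theta)]$. Substitute $x=tz+t^2w$ with $z\in Z$ and $w\in X$, divide by $t^2$, and let $t\downarrow0$. This gives

$$\max_{\theta\in\Delta}\Big[\ell'(0,\theta)w+\tfrac12\ell''(0,\theta)(z,z)\Big]\ge\frac\alpha2\|z\|^2\qquad\text{for all }w\in X.$$

The bracket is affine in each of $\theta$ and $w$, and depends on $w$ only through the finite-dimensional space $X/Z$. Since $\Delta$ is compact and convex, the infimum over $w$ and the maximum over $\theta$ can be interchanged [20, Corollary 37.3.2]. The infimum over $w$ is $-\infty$ unless $\theta\in\Lambda$, and (2.1) follows. ∎

The central estimate uses two classical results.

* *John's theorem* [10]. Let $K$ be a centrally symmetric convex body in a space $W$ of dimension $r$. There is an inner product on $W$ whose unit ball contains $K$, and there are finitely many $b_k\in K$ and $c_k>0$ such that
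$$\sum_kc_k=r,\qquad a=\sum_kc_k\langle a,b_k\rangle b_k\quad\text{for all }a\in W.\tag{3.2}$$
* *The Lindenstrauss–Pełczyński criterion* [15], [18, Chapter 2]. We have $d(Y)\le D$ provided that
$$\sum_i\Big\|\sum_j\xi_{ij}y_j\Big\|^2\le D^2\sum_j\|y_j\|^2\tag{3.3}$$
for all finite families $(y_j)$ in $Y$ and all real matrices $(\xi_{ij})$ of spectral norm at most one. For incomplete $Y$, apply the criterion to the completion.

**Theorem 3.3.** *Let $Y$ be a real normed space, and let $\mathcal B$ be a compact set of bounded bilinear forms on $Y$ whose span has finite dimension $r\ge1$. Suppose that, for all $x,y\in Y$,*

$$\max_{b\in\mathcal B}|b(y,y)|\ge\|y\|^2,\qquad\max_{b\in\mathcal B}|b(x,y)|\le\kappa\|x\|\,\|y\|.$$

*Then $d(Y)\le\kappa\sqrt r$.*

*Proof.* We verify (3.3) by showing that its largest possible left side is bounded by a multiple of its own square root.

(I) Fix $y_1,\dots,y_N\in Y$ with $\sum_j\|y_j\|^2=1$. Define $u:\mathbb R^N\to Y$ by $ue_j=y_j$, so that $\|u\xi\|\le\|\xi\|_2$. Call a finite family $(\xi_i)$ in $\mathbb R^N$ *admissible* if $\sum_i\xi_i\xi_i^T\preceq I$. Equivalently, the $\xi_i$ are the rows of a matrix of spectral norm at most one. Let

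$$\Pi=\sup\Big\{\sum_i\|u\xi_i\|^2:(\xi_i)\text{ admissible}\Big\},$$

the square of the 2-summing norm of $u$. Then $\Pi\le N$. We must show that $\Pi\le\kappa^2r$.

(II) Apply John's theorem to $K=\operatorname{conv}(\mathcal B\cup-\mathcal B)$. Each $b_k$ lies in $K$ and so has norm at most $\kappa$ as a bilinear form. Given an admissible family $(\xi_i)$, choose $a_i\in K$ with $a_i(u\xi_i,u\xi_i)\ge\|u\xi_i\|^2$. By (3.2),

$$\sum_kc_k\langle a_i,b_k\rangle^2=\langle a_i,a_i\rangle\le1.\tag{3.4}$$

Define the symmetric $N\times N$ matrices

$$T_k=\sum_i\langle a_i,b_k\rangle\,\xi_i\xi_i^T.$$

(III) The family $(\sqrt{c_k}\,T_ke_j)_{k,j}$ is again admissible. Indeed, let $A$ be the matrix with columns $\xi_i$, and let $D_k$ be the diagonal matrix with entries $\langle a_i,b_k\rangle$. Then $T_k=AD_kA^T$, $AA^T\preceq I$, and $A^TA\preceq I$. Using (3.4), we obtain

$$\sum_{k,j}c_k(T_ke_j)(T_ke_j)^T=\sum_kc_kT_k^2\preceq A\Big(\sum_kc_kD_k^2\Big)A^T\preceq AA^T\preceq I.$$

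Consequently,

$$\sum_{k,j}c_k\|uT_ke_j\|^2\le\Pi.\tag{3.5}$$

(IV) Every bilinear form $b$ satisfies $b(u\xi,u\xi)=\sum_jb(y_j,u\xi\xi^Te_j)$. Expanding $a_i$ by (3.2), and then using the Cauchy–Schwarz inequality and (3.5), we find

$$
\begin{aligned}
\sum_i\|u\xi_i\|^2&\le\sum_{i,k}c_k\langle a_i,b_k\rangle\,b_k(u\xi_i,u\xi_i)\\
&=\sum_{k,j}c_k\,b_k(y_j,uT_ke_j)\\
&\le\kappa\Big(\sum_{k,j}c_k\|y_j\|^2\Big)^{1/2}\Big(\sum_{k,j}c_k\|uT_ke_j\|^2\Big)^{1/2}\le\kappa\sqrt r\,\sqrt\Pi .
\end{aligned}
$$

Taking the supremum over admissible families gives $\Pi\le\kappa\sqrt r\sqrt\Pi$. Since $\Pi$ is finite, $\Pi\le\kappa^2r$. ∎

The next proposition passes from a maximum of forms to a single form. Part (a) will be applied in the inner product that Theorem 3.3 provides.

**Proposition 3.4.** *Let $\mathcal B$ be a compact convex set of bounded symmetric bilinear forms on a normed space $Y\ne\{0\}$, spanning a space of finite dimension $r$. Suppose that $\max_{b\in\mathcal B}b(y,y)\ge\beta\|y\|^2$ on $Y$, where $\beta>0$.*

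(a) *If the norm comes from an inner product, then some $b\in\mathcal B$ satisfies $b(y,y)\ge\beta\|y\|^2$ on a closed subspace of codimension at most $r-1$.*

(b) *For any norm and any $\varepsilon\in(0,1)$, some $b\in\mathcal B$ satisfies $b(y,y)\ge(1-\varepsilon)(\beta/r)\|y\|^2$ on a closed subspace of codimension at most $r^2$.*

*Proof.* Give $W=\operatorname{span}\mathcal B$ an inner product with $|b|\le1$ on $\mathcal B$. Define $Q:Y\to W$ by $\langle b,Q(y)\rangle=b(y,y)$. For $v\in W$ and $0<\delta<1$ put

$$\sigma(v)=\max_{b\in\mathcal B}\langle b,v\rangle,\qquad\psi(v)=\max_{b\in\mathcal B}\Big\{\langle b,v\rangle-\frac\delta2|b|^2\Big\}.$$

Let $b_v$ be the maximizer defining $\psi(v)$. The maximand is strongly concave, so

$$\sigma(v)-\frac\delta2\le\psi(v)\le\langle b_v,v\rangle,\qquad\psi(v+w)\le\psi(v)+\langle b_v,w\rangle+\frac{|w|^2}{2\delta}.\tag{3.6}$$

(a) Write $(\cdot,\cdot)$ for the inner product of $Y$. Let $E\ne\{0\}$ be a finite-dimensional subspace, take $\delta<\beta$, and let $z$ minimize $\psi\circ Q$ on the unit sphere of $E$. Put $b=b_{Q(z)}$ and $\gamma=b(z,z)$. By (3.6), $\gamma\ge\beta-\delta/2>0$. Applying (3.6) along great circles through $z$ shows that $b(z,\cdot)=\gamma(z,\cdot)$ on $E$. Hence

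$$E_0=\{y\in E:a(z,y)=0\text{ for all }a\in\mathcal B\}$$

is orthogonal to $z$. Its codimension in $E$ is at most $r$. For a unit vector $y\in E_0$ and $0<t<1$, the unit vector $\sqrt{1-t}\,z+\sqrt t\,y$ has image $(1-t)Q(z)+tQ(y)$ under $Q$. Minimality and (3.6) give $0\le t(b(y,y)-\gamma)+O(t^2)$, so $b(y,y)\ge\gamma$.

It follows that $b-\gamma(\cdot,\cdot)$ is nonnegative on $E_0\oplus\mathbb Rz$, and so has at most $r-1$ negative eigenvalues on $E$. Letting $\delta\to0$, we see that the compact set

$$\mathcal B_E=\{b\in\mathcal B:\ b-\beta(\cdot,\cdot)\text{ has at most $r-1$ negative eigenvalues on }E\}$$

is nonempty. These sets decrease as $E$ increases, so they have a common element $b$. Choose a subspace of maximal dimension on which $b-\beta(\cdot,\cdot)$ is negative definite. Its orthogonal complement with respect to this form is closed and has codimension at most $r-1$. By maximality, the form is nonnegative there.

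(b) Call $y_1,\dots,y_s$ *conjugate* if $a(y_i,y_j)=0$ for all $a\in\mathcal B$ and $i\ne j$. For such vectors and $\tau_i\ge0$, all the vectors $\sum_i\pm\sqrt{\tau_i}\,y_i$ have the same image $\sum_i\tau_iQ(y_i)$ under $Q$. By the triangle inequality, one of them has norm at least $\max_i\sqrt{\tau_i}\|y_i\|$. Therefore

$$\sigma\Big(\sum_i\tau_iQ(y_i)\Big)\ge\beta\max_i\tau_i\|y_i\|^2.\tag{3.7}$$

Let $R=\sup_{\|y\|=1}|Q(y)|$. Let $\mathcal D$ be the set of $v\in W$ with $|v|\le R$ that can be written as

$$v=\sum_{i=1}^s\tau_iQ(y_i),\qquad\tau_i\ge0,\quad\sum_i\tau_i\ge1,\quad y_i\text{ conjugate unit vectors}.$$

We can always arrange that $s\le r$. If $s>r$, there is a nontrivial relation $\sum_i\eta_iQ(y_i)=0$, and we may assume $\sum_i\eta_i\ge0$. By (3.7) some $\eta_i$ is negative. Adding a suitable nonnegative multiple of $\eta$ to $\tau$ then removes a term without decreasing $\sum_i\tau_i$. Thus (3.7) yields $\sigma\ge\beta/r$ on $\mathcal D$.

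Choose $v\in\mathcal D$ with $\psi(v)\le\inf_{\mathcal D}\psi+\delta^3$, and represent it with $s\le r$. Put $b=b_v$ and

$$F=\{y:a(y_i,y)=0\text{ for all }a\in\mathcal B\text{ and }i\le s\}.$$

This subspace is closed and has codimension at most $r^2$. For a unit vector $y\in F$, the point $(1-\delta^2)v+\delta^2Q(y)$ belongs to $\mathcal D$. By (3.6),

$$-\delta^3\le\delta^2\big(b(y,y)-\langle b,v\rangle\big)+2R^2\delta^3.$$

Since $\langle b,v\rangle\ge\beta/r-\delta/2$, we get $b(y,y)\ge\beta/r-(3/2+2R^2)\delta$. A sufficiently small $\delta$ completes the proof. ∎

We now return to (1.1). Let $r$ be the dimension of the span of the forms $\ell''(x^*,\theta)|_{Z\times Z}$, $\theta\in\Lambda$, and let $M$ be the largest of their norms. The linear map $\theta\mapsto\ell'(x^*,\theta)$ on $\mathbb R^{n+1}$ has rank $\operatorname{codim}Z$ and vanishes on $\Lambda$. Hence

$$r\le n+1-\operatorname{codim}Z.\tag{3.8}$$

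**Theorem 3.5.** *Let $X$ be a real normed space, and let $x^*$ be a certified point of* (1.1). *Then $X$ is Hilbertizable. Moreover, if $Z\ne\{0\}$ and $\alpha$ is as in* (3.1), *then $r\ge1$ and the following hold.*

(i) $d(Z)\le(M/\alpha)\sqrt r$.

(ii) *There are $\theta\in\Lambda$ and a closed subspace $F\subset Z$, of codimension at most $n$ in $X$, such that*
$$\ell''(x^*,\theta)(z,z)\ge\frac{\alpha^3}{M^2r}\|z\|^2\qquad\text{for all }z\in F.$$

(iii) *For each $\varepsilon\in(0,1)$ there are $\theta\in\Lambda$ and a closed subspace $F\subset Z$, of codimension at most $r^2$ in $Z$, such that*
$$\ell''(x^*,\theta)(z,z)\ge(1-\varepsilon)\frac\alpha r\|z\|^2\qquad\text{for all }z\in F.$$

*Proof.* If $Z=\{0\}$, then $X$ is finite dimensional. Otherwise Lemmas 3.1 and 3.2 give (2.1), and in particular $r\ge1$. Theorem 3.3, applied to the forms $\alpha^{-1}\ell''(x^*,\theta)|_{Z\times Z}$, gives (i). Since $Z$ has finite codimension, $X$ is Hilbertizable.

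By (i), there is an inner product norm on $Z$ with $\|z\|\le|z|\le(M/\alpha)\sqrt r\,\|z\|$. Then (2.1) implies

$$\max_{\theta\in\Lambda}\ell''(x^*,\theta)(z,z)\ge\frac{\alpha^3}{M^2r}|z|^2\qquad\text{for all }z\in Z.$$

Proposition 3.4(a) provides $\theta$ and a subspace of codimension at most $r-1$ in $Z$. By (3.8) its codimension in $X$ is at most $n$, which proves (ii). Finally, (iii) is Proposition 3.4(b) applied to (2.1). ∎

Part (ii) is a partial converse of Theorem 1.1. Whatever second-order test is used, a single Fritz John multiplier is coercive on a subspace of codimension at most $n$. If $X$ is infinite dimensional, this multiplier is nonzero.

The Hilbertizability conclusion also covers a constraint $G(x)\in K$, where $G:X\to\mathbb R^n$ is $C^2$ and $K\subset\mathbb R^n$ is arbitrary. A point certified for that problem is also certified for the problem with the equations $G(x)=G(x^*)$. This includes semidefinite and complementarity constraints of finite size.

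## 4. Sharpness and consequences.

Let $Y$ be the product of $r$ copies of $l^2$, with $\|y\|=\max_i\|y_i\|_2$. On $X=\mathbb R\times Y$, with the maximum norm, consider at the origin the convex problem

$$\text{minimize }\ t\qquad\text{subject to}\qquad t-\tfrac12\|y_i\|_2^2\ge0,\quad i=1,\dots,r.\tag{4.1}$$

It satisfies Slater's condition. We have

$$V=\max\{t,\tfrac12\|y\|^2-t\}\ge\max\{|t|,\tfrac14\|y\|^2\},$$

so (3.1) holds with $\alpha=1/2$. Also $Z=Y$, and the multipliers satisfy $\lambda_0=\sum_i\mu_i\le1/2$. Their Hessians are the forms $\sum_i\mu_i\|y_i\|_2^2$. These span a space of dimension $r$, and $M=1/2$.

Choose a unit vector $v_i$ in each factor of $Y$. If an inner product norm satisfies $\|y\|\le|y|\le D\|y\|$, averaging over signs gives

$$r\le\sum_i|v_i|^2=\operatorname{Ave}\Big|\sum_i\pm v_i\Big|^2\le D^2.$$

Thus *equality holds in Theorems 3.3 and 3.5(i), for every $r$*. Next, each multiplier has some $\mu_i\le1/(2r)$, and each subspace of finite codimension meets the $i$th factor nontrivially. So no multiplier is coercive on such a subspace with a constant above $1/(2r)$. In this example that number equals both $\alpha/r$ and $\alpha^3/(M^2r)$.

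The codimension $n$ in (ii) is also optimal. In $l^2$, minimize $\sum_{i>n}x_i^2-\sum_{i\le n}x_i^2$ subject to $x_1=\dots=x_n=0$. The Hessian of every nonzero multiplier is negative definite on a subspace of dimension $n$.

Finiteness of the number of constraints is essential. Let $Y$ be any normed space, and replace the constraints in (4.1) by $t-\frac12\varphi(y)^2\ge0$ for all $\varphi$ in the unit ball of $Y^*$. The function $V$, now defined by a supremum, is given by the same formula, so (3.1) holds.

Theorem 3.5 also applies to the usual quadratic growth condition, namely $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for feasible $x$ near $x^*$, provided that $X$ is complete and the Mangasarian–Fromovitz qualification holds. Under these assumptions the distance from $x$ to the feasible set is locally $O(\max\{V(x),0\})$ [19]. A sequence violating (3.1) for every $\alpha$ could then be moved onto the feasible set by corrections of size $o(\|x-x^*\|^2)$, contradicting growth. Some qualification is needed in this version. If functionals $\varphi_k$ of norm one separate the points of $X$, then the single equation $\sum_k2^{-k}\varphi_k(x)^2=0$ leaves only one feasible point.

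The two-norm discrepancy, in which growth is measured in a norm other than the one used for differentiation, is left for future work in [6]. Our estimate restricts which second norms can occur.

**Corollary 4.1.** *Let $\|\cdot\|_0$ be a second norm on $X$. Suppose that $V(x)\ge\frac\alpha2\|x-x^*\|_0^2$ in a $\|\cdot\|$-neighborhood of $x^*$, where $\alpha>0$. Suppose also that each $\ell''(x^*,\theta)$, $\theta\in\Lambda$, is bounded with respect to $\|\cdot\|_0$. Then $(X,\|\cdot\|_0)$ is Hilbertizable. In particular, if $X=L^\infty(0,1)$ and $\|\cdot\|_0$ is the $L^q$ norm, then $q=2$.*

*Proof.* Since $\|tz+t^2w\|_0/t\to\|z\|_0$, the proof of Lemma 3.2 gives (2.1) with the norm $\|\cdot\|_0$. The Hessians form a compact subset of a finite-dimensional space, so their $\|\cdot\|_0$-bounds are uniform. Apply Theorem 3.3 to $(Z,\|\cdot\|_0)$, and recall that $Z$ has finite codimension. ∎

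In finite dimensions the obstruction appears as ill-conditioning.

**Corollary 4.2.** *There is a constant $C_n$, depending only on $n$, such that* (3.1) *and $\dim X>n+1$ imply $d(X)^2\le C_nM/\alpha$. In particular, if $X=\mathbb R^N$ with the $l^q$ norm and $N>n+1$, then*

$$\alpha/M\le C_nN^{-|1-2/q|}.$$

*Proof.* Put $\kappa=M/\alpha$, so that $\kappa\ge1$ by (2.1). Theorem 3.5(iii) gives a symmetric form $b$ and a closed subspace $F$, of codimension $k\le(n+1)(n+2)$ in $X$, with

$$\frac1{2r}\|z\|^2\le b(z,z)\le\kappa\|z\|^2\qquad\text{for }z\in F.$$

An Auerbach basis of $X/F$ provides functionals $\varphi_1,\dots,\varphi_k$ of norm one with common null space $F$, and biorthogonal vectors $v_j$ of norm at most $2$. Put $Px=x-\sum_j\varphi_j(x)v_j$ and

$$|x|^2=4r\,b(Px,Px)+8k\sum_j\varphi_j(x)^2.$$

Then $\|x\|^2\le|x|^2\le\big(4r\kappa(1+2k)^2+8k^2\big)\|x\|^2$, which proves the first assertion. The second follows from the classical value $d(l^q_N)=N^{|1/2-1/q|}$. ∎

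The power of $N$ is attained by the unconstrained minimization of $\frac12\|x\|_2^2$. So no fixed number of constraints improves the rate at which these constants degenerate under refinement.

Finally, we extend Harder's theorem [8] to maxima of forms, such as the maximized Hessians in [21]. Recall from [4, Definition 3.73] that a positively 2-homogeneous function $\Phi$ is an *extended Legendre form* if it is weakly lower semicontinuous, and if $x_k\rightharpoonup x$ and $\Phi(x_k)\to\Phi(x)$ together imply $x_k\to x$.

**Corollary 4.3.** *Let $X$ be a reflexive Banach space, and let $\mathcal B$ be a compact set of bounded bilinear forms with finite-dimensional span. If $\Phi(x)=\max_{b\in\mathcal B}b(x,x)$ is an extended Legendre form, then $X$ is Hilbertizable.*

*Proof.* By Theorem 3.3 it suffices to show that $\Phi$ is coercive on some closed subspace of finite codimension. If it is not, then every such subspace contains, for every $k$, a unit vector with $\Phi\le1/k$. Mazur's construction [16, section 1.a] then yields a basic sequence of unit vectors with $\Phi(x_k)\le1/k$. By reflexivity $x_k\rightharpoonup0$, and lower semicontinuity gives $\Phi(x_k)\to0=\Phi(0)$. Hence $x_k\to0$, a contradiction. ∎

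Two quantitative questions remain. The bound $(M/\alpha)\sqrt r$ is exact when $M=\alpha$, while for a fixed number of constraints Corollary 4.2 gives the correct order $\sqrt{M/\alpha}$. We have not determined the best bound when both parameters grow. We also do not know whether the codimension $r^2$ in Theorem 3.5(iii) can be lowered to $O(r)$.
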